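\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mloc}{M^{\operatorname{loc}}}
\newcommand{\diam}{\operatorname{diam}}

\title{A single-scale proof of the minimax rate of the Gaussian
sequence model under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Neykov's theorem that the minimax squared error for
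a Gaussian mean in a bounded convex set $K$ is of order
$\eps^{*2}\wedge\diam(K)^2$, where
\[
  \eps^*=\sup\Big\{\eps:\frac{\eps^2}{\sigma^2}\le\log\Mloc(\eps)\Big\}
\]
and $\log\Mloc$ is the local entropy of $K$. A pigeonhole argument shows that
$\Mloc(\eps)^2$ directions approximate all chords of $K$ of length $\eps$ to
within sixty degrees. Fitting the data along these directions attains the rate,
by the triangle inequality and one union bound. The proof has no iteration,
peeling or pairwise testing, and it applies unchanged to unbounded sets.
Weighting the directions removes the need to know $\sigma^2$, which for
unbounded sets confirms a conjecture of Neykov.
\end{abstract}

\section{Introduction}

Let $K\subset\RR^n$ be a known nonempty convex set. Suppose we observe
$Y=\mu+\xi$, where $\mu\in K$, $\xi\sim N(0,\sigma^2\mathbb{I})$ and
$\sigma>0$. This paper is about the minimax risk
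\[
  R(K)=\inf_{\hat\nu}\sup_{\mu\in K}\EE\|\hat\nu(Y)-\mu\|^2,
\]
in which $\hat\nu$ ranges over measurable maps and $\|\cdot\|$ is the Euclidean
norm. \citet[Theorem 2.11]{Ney22} showed that for every bounded convex $K$ the
local entropy determines $R(K)$ up to absolute constants. The difficulty lies in
the upper bound, since the obvious estimator, the Euclidean projection of $Y$
onto $K$, can be far from minimax \citep{Cha14}.

Our aim is a simpler proof of this theorem. We still project $Y$ onto $K$, but
in the seminorm $\max_{u\in U}|\langle u,x\rangle|$ given by a finite set $U$ of
unit vectors. The error of any estimator with values in $K$ is a chord of $K$,
that is, an element of $K-K$. Chords shorter than $\eps$ are acceptable errors.
For the longer ones the seminorm is comparable to the Euclidean norm, provided
that $U$ approximates their directions. Everything therefore comes down to
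counting the directions of long chords. These chords may lie anywhere in $K$,
whereas local entropy sees one ball at a time. The new step,
Lemma~\ref{lem:count}, closes this gap by taking midpoints and applying the
pigeonhole principle.

\subsection{Related Literature}

The proofs we know of control the error at every scale between $\eps^*$ and the
diameter. \citet{Ney22} descends an infinite tree of local packings and adds up
the probabilities of a wrong turn. \citet[Section 3.1]{PN24} report a mistake in
that proof and repair it by pruning the tree; they also treat star-shaped sets
and corrupted data. Both papers need $\sigma$ to be known when $K$ is unbounded.

For known $\sigma$, the shortest earlier route we are aware of is the method of
\citet{LeC73} and \citet{Bir83}, developed for Gaussian sequences in
\citet{Bir06}. Here it amounts to least squares over a net of $K$. One proves
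that the local entropy is monotone, counts the net points in each ball about
$\mu$ by induction over scales, bounds the error of a pairwise test, and sums
over shells. We use none of these four steps. Their place is taken by one
injection, and the local entropy is evaluated at one radius only.

The form of our estimator is old. It is a minimum distance estimator in the
spirit of \citet{Yat85}, and more precisely a polyhedral estimate in the sense of
\citet{JN20}. Their Proposition 2.1 is the triangle inequality argument that
reduces the risk to a question about $K-K$, and they obtain near-optimality for
structured families of sets. What we add is a choice of directions that is
optimal up to constants for every convex set. The injection in
Lemma~\ref{lem:count} is modeled on the proof of Ruzsa's triangle inequality
\citep[see][Chapter 2]{TV06}, and its conclusion resembles the bound of
\citet{RS57} on the volume of $K-K$. The lower bound is the standard $\chi^2$
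alternative to Fano's inequality \citep[see][]{Gun11}. The logarithmic weights in
Section~\ref{sec:unknown} are a familiar device in the theory of Gaussian
processes \citep{Tal87}.

\subsection{Organization}

Section~\ref{sec:main} contains the whole proof of the theorem, for bounded and
unbounded sets alike. Section~\ref{sec:examples} gives a consequence and two
examples. Section~\ref{sec:unknown} makes the estimator independent of $\sigma$,
and Section~\ref{sec:discussion} discusses the limits of the method.

\subsection{Notation}

We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, $[m]=\{1,\dots,m\}$ and
$d=\diam(K)\in[0,\infty]$. The closed ball with center $\theta$ and radius $r$ is
$B(\theta,r)$, and the unit sphere is $S^{n-1}$. The set
$K-K=\{x-y:x,y\in K\}$ is convex, symmetric and contains $0$. A $\delta$-packing
of a bounded set $T$ is a subset whose points are more than $\delta$ apart. It is
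maximal if its cardinality is as large as possible, in which case every point of
$T$ lies within $\delta$ of one of its points.

\section{Main Results}\label{sec:main}

Throughout, $c>8$ is a fixed constant. We do not assume that $K$ is closed or
bounded.

\begin{definition}[Local Entropy]
For $\eps>0$, let $\Mloc(\eps)$ be the largest cardinality of an
$\eps/c$-packing of a set $B(\theta,\eps)\cap K$ with $\theta\in K$. With the
convention $\sup\emptyset=0$, put
\[
  \eps^*=\sup\{\eps>0:\eps^2/\sigma^2\le\log\Mloc(\eps)\}.
\]
\end{definition}

Comparing volumes gives $\Mloc(\eps)\le(1+2c)^n$, so the largest cardinality
exists and $\eps^*$ is finite.

\subsection{Lower Bound}

\begin{lemma}\label{lem:lower}
We have $R(K)\ge\eps^{*2}/(80c^2)$.
\end{lemma}

\begin{proof}
Take any $\eps>0$ with $\eps^2/\sigma^2\le\log m$, where $m=\Mloc(\eps)$. Note
that $m\ge2$. Let $x_1,\dots,x_m$ be an $\eps/c$-packing of
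$B(\theta,\eps)\cap K$ for some $\theta\in K$, and set
$\mu_i=(\theta+x_i)/2\in K$. For any estimator $\hat\nu$, the events
$A_i=\{\|\hat\nu-\mu_i\|\le\eps/(4c)\}$ are disjoint, so $\PP_\theta(A_i)\le1/m$
for some $i$. Since $\|\mu_i-\theta\|\le\eps/2$, the Cauchy--Schwarz inequality
gives
\[
  \PP_{\mu_i}(A_i)^2
  \le\PP_\theta(A_i)\,\EE_\theta\Big(\frac{d\PP_{\mu_i}}{d\PP_\theta}\Big)^2
  =\PP_\theta(A_i)\,e^{\|\mu_i-\theta\|^2/\sigma^2}
  \le m^{-3/4}<(4/5)^2 .
\]
The risk at $\mu_i$ is thus at least $\frac15(\eps/(4c))^2$. Now take the
supremum over $\eps$.
\end{proof}

\subsection{Upper Bound}

The directions of the chords of length $\eps$ form the set
\[
  D_\eps=\{u\in S^{n-1}:\eps u\in K-K\}.
\]
To count them, we shrink each chord halfway toward each point of a net. There
are as many centers of shrinking as there are balls in which the shrunken chord
can land, so the size of the net cancels.

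\begin{lemma}\label{lem:count}
If $u_1,\dots,u_m\in D_\eps$ and $\|u_i-u_j\|\ge1$ for all $i\ne j$, then
$m\le\Mloc(\eps)^2$.
\end{lemma}

\begin{proof}
Write $\eps u_i=b_i-a_i$ with $a_i,b_i\in K$. Let $P$ be a maximal
$\eps/2$-packing of the bounded set
$L=\operatorname{conv}\{a_1,\dots,a_m\}\subset K$. For $p\in P$, let $Q_p$ be a
maximal $\eps/c$-packing of $B(p,\eps)\cap K$, so that $|Q_p|\le\Mloc(\eps)$.

Given a pair $(z,i)\in P\times[m]$, form the midpoints
\[
  x=\frac{z+a_i}{2}\in L,\qquad y=\frac{z+b_i}{2}\in K,
  \qquad\text{so that}\quad y-x=\frac{\eps}{2}\,u_i .
\]
Choose $p\in P$ within $\eps/2$ of $x$. Then $x$ and $y$ both lie in
$B(p,\eps)\cap K$, so we may choose $s,t\in Q_p$ within $\eps/c$ of $x$ and $y$
respectively.

The map $(z,i)\mapsto(p,s,t)$ is injective. Indeed, suppose $(z',j)$, with
midpoints $x',y'$, has the same image. Then $\|x-x'\|$ and $\|y-y'\|$ are at most
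$2\eps/c<\eps/4$. Hence
\[
  \frac{\eps}{2}\|u_i-u_j\|=\|(y-x)-(y'-x')\|<\frac{\eps}{2},
\]
which forces $i=j$. Next $\|z-z'\|=2\|x-x'\|<\eps/2$, which forces $z=z'$.
Counting pairs and triples gives $|P|\,m\le|P|\,\Mloc(\eps)^2$.
\end{proof}

We can now define the estimator. Fix $\eps>\eps^*$, let $U$ be a maximal
$1$-packing of $D_\eps$, and put
\[
  \|x\|_U=\max_{u\in U}|\langle u,x\rangle|
\]
(read as $0$ if $U$ is empty). Let $\hat\mu$ be the first term of a fixed dense
sequence in $K$ that satisfies
\begin{equation}\label{eq:estimator}
  \|Y-\hat\mu\|_U\le\inf_{\nu\in K}\|Y-\nu\|_U+\eps/2 .
\end{equation}
For each term of the sequence this is a closed condition on $Y$, so $\hat\mu$ is
measurable.

\begin{theorem}\label{thm:upper}
For every $\mu\in K$ we have $\EE\|\hat\mu-\mu\|^2\le169\,\eps^2$.
\end{theorem}

\begin{proof}
If $h\in K-K$ and $\|h\|\ge\eps$, then $h/\|h\|\in D_\eps$ by convexity. Some
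$u\in U$ is within distance $1$ of $h/\|h\|$, which means that
$\langle u,h\rangle\ge\|h\|/2$. Therefore
\begin{equation}\label{eq:compare}
  \|h\|\le\eps\vee2\|h\|_U\qquad\text{for all }h\in K-K .
\end{equation}
By \eqref{eq:estimator} and the triangle inequality,
$\|\hat\mu-\mu\|_U\le2\|\xi\|_U+\eps/2$, and so
\begin{equation}\label{eq:error}
  \|\hat\mu-\mu\|\le\eps+4\|\xi\|_U .
\end{equation}
If $U$ is empty we are done. Otherwise the two ends of a chord of length $\eps$
show that $M=\Mloc(\eps)\ge2$. Lemma~\ref{lem:count} gives $|U|\le M^2$, so by the
union bound
\[
  \EE\|\xi\|_U^2\le\int_0^\infty\big(1\wedge2M^2e^{-t/(2\sigma^2)}\big)\,dt
  =2\sigma^2\log(2eM^2)\le9\sigma^2\log M\le9\eps^2 .
\]
The last step holds because $\eps>\eps^*$. Minkowski's inequality in
\eqref{eq:error} now yields $(\EE\|\hat\mu-\mu\|^2)^{1/2}\le13\eps$.
\end{proof}

Together the two bounds give Theorem 2.11 of \citet{Ney22}, along with its
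extension to unbounded sets from Section 5 of that paper.

\begin{theorem}\label{thm:main}
For every nonempty convex $K\subset\RR^n$, every $\sigma>0$ and every $c>8$,
\[
  \frac{\eps^{*2}}{80c^2}\le R(K)\le169\,(\eps^{*2}\wedge d^2).
\]
Thus, when $c$ is an absolute constant, $R(K)$ equals $\eps^{*2}\wedge d^2$, and
also $\eps^{*2}$, up to absolute constant factors.
\end{theorem}

\begin{proof}
The left inequality is Lemma~\ref{lem:lower}. For the right one, let
$\eps\downarrow\eps^*$ in Theorem~\ref{thm:upper}, and note that a constant
estimator in $K$ has risk at most $d^2$.
\end{proof}

\section{Examples}\label{sec:examples}

The set $U$ depends on $K$ only through $K-K$. As a result, so does the minimax
rate. \citet{Mou23} has an analogous statement for the minimax regret of
universal coding.

\begin{corollary}\label{cor:difference}
There is an absolute constant $C$ such that $R(K')\le C\,R(K)$ for all nonempty
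convex sets with $K'-K'\subset K-K$. In particular, $K$ and its symmetrization
$(K-K)/2$ have the same minimax rate.
\end{corollary}

\begin{proof}
Take $c=9$ and construct $\eps$ and $U$ from $K$, but define $\hat\mu$ by
\eqref{eq:estimator} with $K'$ in place of $K$. For $\mu\in K'$ the error still
lies in $K-K$, so \eqref{eq:compare} applies and the proof of
Theorem~\ref{thm:upper} is unchanged. Hence $R(K')\le169\,\eps^{*2}$, with
$\eps^*$ computed for $K$, and Lemma~\ref{lem:lower} gives the first claim. The
second follows because $K$ and $(K-K)/2$ have the same difference set.
\end{proof}

\paragraph{Cones.} If $K$ is a convex cone of dimension $k$, then $K-K$ is its
linear span. The rate is therefore $k\sigma^2$, however narrow the cone may be.

\paragraph{Monotone sequences and bounded variation.} Set $\mu_0=0$ and let
\[
  I_V=\{\mu:0\le\mu_1\le\dots\le\mu_n\le V\},\qquad
  T_V=\Big\{\mu:\sum_{i=1}^n|\mu_i-\mu_{i-1}|\le V\Big\}.
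\]
Clearly $I_V\subset T_V$. Separating positive from negative increments shows that
$T_V-T_V=T_{2V}\subset I_{2V}-I_{2V}$. We obtain
$R(I_V)\le R(T_V)\le C\,R(I_{2V})$ for all $n$, $V$ and $\sigma$, without
computing either entropy.

\section{Bounded and Unbounded Sets with Unknown $\sigma^2$}\label{sec:unknown}

The estimator \eqref{eq:estimator} uses $\sigma$ through the choice of $\eps$.
The estimator of \citet{Ney22} for bounded sets does not use $\sigma$, and
Section 6 of that paper conjectures that unbounded sets can also be handled
without it. We cover both cases by listing the directions of the longest chords
first and giving later directions less weight.

For $u\in S^{n-1}$ let $\ell(u)=\sup\{t\ge0:tu\in K-K\}\in[0,\infty]$. This
function is upper semicontinuous: on the span of $K-K$ it is the reciprocal of a
seminorm (the gauge of $K-K$), and elsewhere it vanishes. For $j=1,2,\dots$ we
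may therefore choose $u_j$ to maximize $\ell$ over the compact set
\[
  S_j=\{u\in S^{n-1}:\|u-u_i\|\ge1\text{ for all }i<j\}.
\]
After finitely many steps, say $N$, this set is empty. Every unit vector is then
at distance less than $1$ from some $u_j$, so
\[
  \|x\|_*=\max_{j\in[N]}\frac{|\langle u_j,x\rangle|}{\sqrt{\log(j+1)}}
\]
is a norm. It depends on $K$ alone. Let $\tilde\mu$ be any estimator with values
in the closure $\overline K$ such that
\begin{equation}\label{eq:free}
  \|Y-\tilde\mu\|_*\le2\inf_{\nu\in K}\|Y-\nu\|_* .
\end{equation}
For a measurable choice that does not involve $\sigma$, take $\tilde\mu=Y$ if
$Y\in\overline K$, and otherwise take the first term of a dense sequence in $K$
that satisfies \eqref{eq:free}.

\begin{theorem}\label{thm:free}
For every $\sigma>0$ and every $\mu\in K$ we have
$\EE\|\tilde\mu-\mu\|^2\le865\,(\eps^{*2}\wedge d^2)$.
\end{theorem}

\begin{proof}
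Fix $\eps>\eps^*$ and put $M=\Mloc(\eps)$. Suppose that $h\in K-K$ and
$\|h\|>\eps$, so that $M\ge2$ as before. Let $v=h/\|h\|$, and let $j$ be the first
index with $\|v-u_j\|<1$. For each $i\le j$ we have $v\in S_i$, and hence
$\ell(u_i)\ge\ell(v)>\eps$. Thus $u_1,\dots,u_j\in D_\eps$, and
Lemma~\ref{lem:count} gives $j\le M^2$. It follows that
$\log(j+1)\le3\log M\le3\eps^2/\sigma^2$ and
\[
  \|h\|^2\le4\langle u_j,h\rangle^2\le4\log(j+1)\,\|h\|_*^2
  \le12\,\eps^2\|h\|_*^2/\sigma^2 .
\]
Consequently $\|h\|^2\le\eps^2(1+12\|h\|_*^2/\sigma^2)$ for all $h\in K-K$, and by
continuity for all $h$ in its closure. Apply this to $h=\tilde\mu-\mu$, for which
\eqref{eq:free} gives $\|h\|_*\le3\|\xi\|_*$. Letting $\eps\downarrow\eps^*$, we get
\[
  \|\tilde\mu-\mu\|^2\le\eps^{*2}\big(1+108\,\|\xi\|_*^2/\sigma^2\big).
\]
By the union bound, $\PP(\|\xi\|_*^2>t\sigma^2)\le2\sum_{k\ge2}k^{-t/2}$.
Integrating over $t\ge4$ gives
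\[
  \frac{\EE\|\xi\|_*^2}{\sigma^2}\le4+\sum_{k\ge2}\frac{4}{k^2\log k}
  \le4+\frac{4}{\log2}\Big(\frac{\pi^2}{6}-1\Big)<8 .
\]
The risk is thus at most $865\,\eps^{*2}$. It is also at most $d^2$, because
$\tilde\mu\in\overline K$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:upper} and~\ref{thm:free} use nothing about the
noise except that $\PP(|\langle u,\xi\rangle|>t)\le2e^{-t^2/(2\sigma^2)}$ for unit
vectors $u$. Both results therefore hold, with the same constants, for centered
sub-Gaussian noise with variance proxy $\sigma^2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

We derived the minimax rate over a convex set from a count of its chord
directions. The same count shows that each convex set has a norm in which
projection is rate optimal at all noise levels at once. This projection is a
convex program, but the norm involves exponentially many directions, so we make
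no claim of computational efficiency.

Two results that lie beyond the main theorem are not recovered here. Our bounds
are uniform over $K$, so they do not give the adaptation to the true point stated
in Section 4 of \citet{Ney22}. Also, Lemma~\ref{lem:count} takes midpoints of
arbitrary pairs of points, so its proof does not cover the star-shaped sets of
\citet{PN24}. It would be interesting to know whether either result has a proof
at a single scale.

\end{document}
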